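# Voltage control of DC networks with unknown ZIP-loads: which nodes need a converter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cucuzzella, Kosaraju and Scherpen stabilize a DC network with unknown ZIP-loads when every node has its own converter. We remove this hypothesis and determine exactly where converters are needed, for the averaged model with RL lines and unconstrained inputs. The regular (high-voltage) operating point is exponentially stabilizable for all parameter values for which it exists if and only if the graph has no *obtuse fort*, a pattern of complex node values that vanishes at the converters. Under this condition, and for loads in a known compact set of feasible loads, we obtain convergence from every state with positive voltages, and the voltages stay positive. The controller uses a start-up phase that raises all voltages, by an amount that depends on the initial state and may be large. In general it is centralized and needs the line parameters and capacitances. If the converters form a zero forcing set, a known compact set of feasible parameters suffices, and each converter uses feedback from a single path. On graphs without a $K_4$ minor, including trees and rings, zero forcing is also necessary.

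## 1 Introduction

A load in a DC network is commonly modelled by constant impedance (Z), current (I) and power (P) components in parallel. The P component has negative incremental conductance, so it can excite the resonances of the lines and drive a voltage to zero in finite time. A converter at the same node can compensate for it directly. Many nodes, however, have no converter, and their loads can be influenced only through the lines. This paper asks which placements of the converters still allow stabilization for every load that the network can supply.

### 1.1 Literature review

The starting point is [1, Theorem 3]. There, a decentralized passivity-based controller asymptotically stabilizes any positive voltage reference, given the filter parameters and an upper bound on the P-loads. Exponential stability, local input-to-state stability and a region of attraction that grows with the gains were established in [2], [3]. These results place a converter at every node. The plug-and-play design of [4] restricts the loads so that they are locally passive.

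Nodes without a source are considered in [5], where the stability certificate is a sufficient condition on the passivity properties of the subsystems. The closest control result is [6]. It allows non-monotone loads at nodes without steady-state supply, but these nodes still carry a damping converter, and a linear matrix inequality must be feasible. It also shows that such a node cannot be passivated on its own. The recent criterion of [7] allows devices whose controllers cannot be tuned, and is a sufficient small-signal condition for resistive lines. To our knowledge, no earlier result gives an exact placement condition, or convergence from all positive-voltage states, with unknown P-loads at unactuated nodes.

Zero forcing [9] characterizes strong structural controllability of linear networks [10], and signed versions are studied in [11]. The closest graph-theoretic result is due to Koerts, Bürger, van der Schaft and De Persis [12]. They characterize parameter-independent stability of partially damped linear second-order networks by balanced colorings. These colorings are the real-valued case of our obtuse forts, and our necessity proof shares their idea of building parameters from a coloring. Lossy lines make complex values necessary.

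We also use two standard ideas: nested time scales [13], and slow motion along a branch of equilibria [14], a version of which is used under positivity constraints in [15].

### 1.2 Main contributions

We keep the control law of [1] at each converter and design only its reference.

1. *Exact placement condition.* Exponential stabilization is possible for all feasible parameters if and only if there is no obtuse fort (Corollary 1). Without a $K_4$ minor, this is the zero forcing condition. One converter at the end of a feeder of any length is enough, and so are two adjacent converters on a ring.

2. *No voltage collapse.* For any placement, even a single converter, a load-independent reference of sufficiently large amplitude keeps all voltages positive and brings the network close, in relative terms, to a high-voltage equilibrium (Theorem 2).

3. *Robustness.* Without obtuse forts, we obtain local exponential stability and convergence from every positive-voltage state, for unknown loads in any known compact set of feasible loads (Theorem 3). For zero forcing placements, the added feedback is linear, fixed and confined to disjoint paths, and the lines may be uncertain too. Otherwise it is centralized and needs the lines and capacitances.

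If every node has a converter, both additions can be dropped and the scheme is that of [1].

### 1.3 Organization of the paper

Section 2 introduces the graph conditions, and Section 3 the model and the objective. Section 4 studies uncontrollable modes and the start-up signal. Section 5 contains the controllers and the main theorem. Examples and conclusions follow in Sections 6 and 7.

### 1.4 Notation

Inequalities and powers of vectors are entrywise. We write $[v]$ for the diagonal matrix of $v$, $\mathbf 1$ for the ones vector, $\mathcal I$ for the identity, $\mathrm j$ for the imaginary unit and $\|x\|_Q^2=x^\top Qx$. Index sets as subscripts select blocks, and $Q\succ0$ means symmetric positive definite. If $Q\succ0$ has nonpositive off-diagonal entries, then $Q^{-1}$ is entrywise nonnegative, and it is entrywise positive if $Q$ is irreducible [16]. The letter $c$ denotes positive constants that may change from line to line.

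## 2 Graph framework

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ nodes. The nonempty set $\mathcal S\subseteq\mathcal V$ contains the nodes with a converter, called Distributed Generation Units (DGUs). The nodes of $\mathcal N=\mathcal V\setminus\mathcal S$ are the *load buses*, and $N=|\mathcal N|$.

### 2.1 Preliminaries

Color $\mathcal S$ black and $\mathcal N$ white. A black node $p$ with exactly one white neighbor $q$ may *force* it, that is, turn it black. We write $p\to q$. The set $\mathcal S$ is a *zero forcing set* if some sequence

$$p_1\to q_1,\ \dots,\ p_N\to q_N \tag{1}$$

turns all nodes black [9]. A node forces at most once. Hence (1) partitions $\mathcal V$ into paths, called *chains*, each starting at a DGU. The last node of a chain, possibly the DGU itself, is its *terminal*.

If the process stalls, no black node has exactly one white neighbor. The white set is then known as a *fort* [17].

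### 2.2 Obtuse forts

**Definition 1** *(Obtuse fort).* An obtuse fort is a nonzero $v\in\mathbb C^n$ with $v_{\mathcal S}=0$ and the following property. Every node outside the support of $v$ that has a neighbor in the support has two such neighbors $i,l$ with $\operatorname{Re}(v_i/v_l)<0$.

**Proposition 1** *(Relation to zero forcing).* If $\mathcal S$ is a zero forcing set, there is no obtuse fort. The converse holds if $\mathcal G$ has no $K_4$ minor.

*Proof.* Suppose that an obtuse fort $v$ vanishes at all black nodes and that $p\to q$. Then $p$ has at most one neighbor in the support, so $v_q=0$. Following (1) gives $v=0$, a contradiction.

Conversely, let the process stall with white set $F\ne\emptyset$. For each black node adjacent to $F$, select two of its white neighbors. The selected pairs are the edges of a graph on $F$, which is a minor of $\mathcal G$. Graphs without a $K_4$ minor are 3-colorable [18]. Using the cube roots of unity as colors, and zero outside $F$, gives an obtuse fort. ∎

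## 3 DC power network

### 3.1 Model

Let $\mathcal B$ be the incidence matrix of $\mathcal G$, and let $E$ consist of the columns of the identity indexed by $\mathcal S$. The model of [1], with converters only at $\mathcal S$, is

$$
\begin{aligned}
L_s\dot I_s&=-R_sI_s-V_{\mathcal S}+u,\\
L_t\dot I_t&=-R_tI_t-\mathcal B^\top V,\\
C\dot V&=EI_s+\mathcal BI_t-I_l(V),\qquad I_l(V)=[Y]V+I^*+[P]V^{-1}.
\end{aligned}\tag{2}
$$

Here $I_s$, $I_t$ and $V$ are the generated currents, line currents and node voltages, and $u\in\mathbb R^{|\mathcal S|}$ is the input. The matrices $R_s,L_s,R_t,L_t,C$ are diagonal and positive definite. The constant vectors $Y,I^*,P\ge0$ are the conductance, current and power components of the loads. The state space is

$$\mathcal X=\{(I_s,I_t,V):V>0\}.$$

We write

$$\theta=(C,R_t,L_t,Y,I^*,P),\qquad \Lambda=\mathcal BR_t^{-1}\mathcal B^\top,\qquad G(g)=[Y]-[P][g].$$

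Thus $G(V^{-2})$ is the incremental conductance of the loads. We will use the following fact.

**(F)** Let $D$ be diagonal with $(\Lambda+D)_{\mathcal{NN}}\succ0$. If $((\Lambda+D)V)_{\mathcal N}=0$ and $V_{\mathcal S}>0$, then $V>0$.

Indeed, each irreducible block of $(\Lambda+D)_{\mathcal{NN}}$ has a positive inverse and contains a neighbor of $\mathcal S$.

### 3.2 Problem formulation

Fix a reference $V^*\in\mathbb R_{>0}^{|\mathcal S|}$. The steady states with $V_{\mathcal S}=V^*$ correspond to the positive solutions of

$$(\Lambda\bar V+I_l(\bar V))_{\mathcal N}=0,\qquad \bar V_{\mathcal S}=V^*.\tag{3}$$

A solution is *regular* if $(\Lambda+G(\bar V^{-2}))_{\mathcal{NN}}\succ0$. If one exists, we call $\theta$ *feasible*, and we call the associated steady state the *operating point*. It is unique by Lemma 1 below.

**Objective 1** *(Voltage regulation).* Without prior knowledge of the loads:

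(a) steer every initial state in $\mathcal X$ to the operating point without leaving $\mathcal X$, possibly with the help of a vanishing start-up signal;

(b) make the operating point locally exponentially stable under the time-invariant feedback that remains when this signal is zero.

**Assumption 1** *(Available information).* Each DGU $i$ knows $R_{si}$ and $L_{si}$. The parameter $\theta$ belongs to a known compact set $\Theta$ of feasible parameters.

**Remark 1** *(Meaning of feasibility).* Feasibility is a static condition and does not involve $C$ or $L_t$. It holds automatically if $\mathcal S=\mathcal V$. For P-loads, it says that the demand lies in the interior of the set of demands that the network can supply [8]. Every load may have negative incremental conductance, and the operating point may be unstable when the DGU voltages are held constant (Section 6).

**Lemma 1** *(Branch of operating points).* Let Assumption 1 hold. For $\theta\in\Theta$ and $\sigma\ge0$, equation (3) with reference $V^*+\sigma\mathbf 1$ has a unique regular solution $\bar V(\sigma)$, which is smooth in $(\theta,\sigma)$. Uniformly in $\theta$, and for some $c_0>0$,

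$$0<\bar V_i'(\sigma)\le c,\qquad \bar V_i(\sigma)\ge c_0(1+\sigma).\tag{4}$$

Moreover, $(\Lambda+G(g))_{\mathcal{NN}}\succ0$ on the compact set

$$\Xi=\{(\theta,g):\theta\in\Theta,\ 0\le g\le\bar V(0)^{-2}\}.$$

*Proof.* Let $\bar V$ be regular, let $H=(\Lambda+G(\bar V^{-2}))_{\mathcal{NN}}$, and let $V$ be any positive solution for the same reference. Convexity of the load currents gives $H(V-\bar V)_{\mathcal N}\le0$, hence $V\le\bar V$. This proves uniqueness. The implicit function theorem gives smoothness, so $\Xi$ is compact. Positive definiteness on $\Xi$ holds because $G(g)$ is nonincreasing in $g$.

Along the branch, $((\Lambda+G)\bar V')_{\mathcal N}=0$ and $\bar V'_{\mathcal S}=\mathbf 1$. By (F), $\bar V'>0$, so $(\theta,\bar V(\sigma)^{-2})$ stays in $\Xi$. By compactness, the entries of $\bar V'$ lie between two positive constants. The branch therefore extends to all $\sigma\ge0$ and satisfies (4). ∎

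## 4 Structural properties

### 4.1 Existing passivity property

For $i\in\mathcal S$, fix $\pi_i$ with $\pi_i>P_i$ on $\Theta$, and put $\pi_{\mathcal N}=0$ and $\Pi=[\pi_{\mathcal S}]$. Each DGU applies the law of [1], with a signal $r$ in place of the constant reference:

$$u=R_sI_s+r-L_sK_1(V_{\mathcal S}-r)-L_s\big(\Pi[V_{\mathcal S}]^{-2}+K_2\big)\dot V_{\mathcal S}.\tag{5}$$

The gains $K_1\succeq0$ and $K_2\succ0$ are diagonal. Set

$$K=K_1+L_s^{-1},\qquad z=I_s-\Pi V_{\mathcal S}^{-1}+K_2V_{\mathcal S}.$$

A linear version of this substitution appears in [6]. The map to $x=(z,I_t,V)$ is a diffeomorphism of $\mathcal X$ that does not depend on $\theta$. It turns (2), (5) into

$$
\begin{aligned}
\dot z&=K(r-V_{\mathcal S}),\\
L_t\dot I_t&=-R_tI_t-\mathcal B^\top V,\\
C\dot V&=Ez+\mathcal BI_t-(EK_2E^\top+[Y])V-I^*+[\pi-P]V^{-1}.
\end{aligned}\tag{6}
$$

We abbreviate (6) as $\dot x=A_0x+Br+\varphi(V)$, where $\varphi$ accounts for the last two terms of the third line. The Jacobian at a point with $V^{-2}=g$ is denoted by $A(\theta,g)$. The equilibrium with $r=V^*+\sigma\mathbf 1$ and voltage $\bar V(\sigma)$ is denoted by $\bar x(\sigma)$.

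The next statement is essentially the passivity argument of [1]–[3].

**Proposition 2** *(Inner loop).* (i) $A_0$ is Hurwitz. (ii) If $\mathcal S=\mathcal V$ and $r=V^*$, then (5) achieves Objective 1.

*Proof.* Part (i). Along $\dot x=A_0x$, the function $S(x)=\frac12(\|z\|_{K^{-1}}^2+\|I_t\|_{L_t}^2+\|V\|_C^2)$ satisfies

$$\dot S\le-\|I_t\|_{R_t}^2-\|V_{\mathcal S}\|_{K_2}^2 .$$

If $I_t$ and $V_{\mathcal S}$ vanish identically, then $\mathcal B^\top V=0$, so $V=0$ and $z=0$. LaSalle's principle gives the claim.

Part (ii). Each $(\pi_i-P_i)/V_i$ is decreasing. Hence the same inequality holds for the deviation $x-\bar x(0)$, both in (6) and in its linearization. Thus $x$ is bounded, and (6) gives $\dot V_i>0$ whenever $V_i$ is small enough. Each solution stays in a compact subset of $\mathcal X$, and LaSalle's principle applies to both systems. ∎

By Part (i),

$$\bar x(\sigma)=-A_0^{-1}\big(BV^*+\sigma B\mathbf 1+\varphi(\bar V(\sigma))\big),\tag{7}$$

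so $\bar x'(\sigma)$ is uniformly bounded by (4).

At a load bus with a P-load, $\pi_i-P_i$ is negative. Both the dissipation inequality and the repulsion from $V_i=0$ are then lost. The next two subsections address these two difficulties.

### 4.2 Modes that the converters cannot reach

For a real diagonal matrix $G$, define

$$\mathcal Y(s)=sC+G+\mathcal B(R_t+sL_t)^{-1}\mathcal B^\top .$$

We write $y_{il}$ for the admittance $1/(R+sL)$ of the line $\{i,l\}$.

**Theorem 1** *(Stabilizability).*

(i) If there is no obtuse fort, then $(A(\theta,g),B)$ is stabilizable for all $\theta$ and $g$.

(ii) If there is an obtuse fort, then there are a feasible $\theta$, a load bus $i$ and $\gamma>0$ with the following property. For all small $\delta>0$, start (2) at the operating point with $V_i$ increased by $\delta$. Then no input keeps $\|V(t)-\bar V\|\le\gamma\sqrt\delta$ for all $t\ge0$. In particular, no static or dynamic feedback makes the operating point exponentially stable.

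*Proof.* Part (i). Suppose that $A(\theta,g)$ has a left eigenvector that annihilates $B$, with eigenvalue $s$ and $\operatorname{Re}s\ge0$. After conjugation, $\operatorname{Im}s\ge0$. Since $K$ is invertible, the eigenvector has the form $(0,b^\top L_t,v^\top C)$. The three block columns give

$$v_{\mathcal S}=0,\qquad b=(R_t+sL_t)^{-1}\mathcal B^\top v,\qquad \mathcal Y(s)v=0,\tag{8}$$

with $G=G(g)$ and $v\neq0$.

Let $a$ be a node with $v_a=0$ and a neighbor in the support. Row $a$ of the last equation reads $\sum_ly_{al}v_l=0$. Suppose that no two of the nonzero $v_l$ in this sum form an obtuse angle. Then they lie in a closed sector of opening $\pi/2$. The admittances have arguments in $(-\pi/2,0]$, so the nonzero terms lie in a sector of opening less than $\pi$ and cannot sum to zero. Hence $v$ is an obtuse fort, a contradiction.

Part (ii). Let $v$ be an obtuse fort with support $F$. For $i\in F$, let $d(i)\in\{1,\dots,n-1\}$ be the distance from $i$ to $\mathcal V\setminus F$. If $d(i)\ge2$, select a neighbor $i^-$ with $d(i^-)=d(i)-1$, and redefine $v_i=2v_{i^-}$, in order of increasing $d$. The result is still an obtuse fort. We first arrange that $\mathcal Y(\mathrm j)v=0$.

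*Rows outside $F$.* At $s=\mathrm j$, a line can have any admittance in the open quadrant $\mathcal Q=\{\operatorname{Re}y>0>\operatorname{Im}y\}$. Let $a\notin F$ be adjacent to $F$, and take neighbors $i,l$ with $\operatorname{Re}(v_i/v_l)<0$. The sectors $v_i\mathcal Q$ and $-v_l\mathcal Q$ overlap. Thus the open cone $v_i\mathcal Q+v_l\mathcal Q$ contains $0$, and so it equals $\mathbb C$. We can therefore choose the lines from $a$ to $F$ so that row $a$ vanishes. Different nodes $a$ use different lines. Lines with no end in $F$ receive $R=L=1$.

*Rows in $F$.* Give the line $\{i,i^-\}$ the values $R=1$, $L=\epsilon^{1-d(i)}$. Give every other line inside $F$ the values $R=1$, $L=\epsilon^{-n}$. Row $i\in F$ vanishes exactly when

$$G_i+\mathrm jC_i=-\beta_i,\qquad \beta_i:=\sum_l y_{il}(1-v_l/v_i),$$

and we take this as the definition of $G_i$ and $C_i$. As $\epsilon\to0$,

$$
\beta_i=\begin{cases}\sum_{a\notin F}y_{ia}+O(\epsilon),&d(i)=1,\\[2pt]
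-\tfrac{\mathrm j}{2}\epsilon^{d(i)-1}+O(\epsilon^{d(i)}),&d(i)\ge2.\end{cases}
$$

Hence $C_i>0$ for small $\epsilon$.

*Feasibility.* For $d(i)=1$, the number $m_i=\sum_{a\notin F}(1/R_{ia}-\operatorname{Re}y_{ia})$ is positive, since $\operatorname{Re}y=R/(R^2+L^2)<1/R$. For real $\chi$ supported on $F$,

$$\chi^\top(\Lambda+G)\chi\ge\sum_{d(i)=1}m_i\chi_i^2+\sum_{d(i)\ge2}(\chi_i-\chi_{i^-})^2-O(\epsilon)\|\chi\|^2 .$$

The two sums form a positive definite quadratic form that does not depend on $\epsilon$. Fix $\epsilon$ so small that $(\Lambda+G)_{FF}\succ0$. For $a\notin F$, take $C_a=1$ and $G_a$ so large that $(\Lambda+G)_{\mathcal{NN}}\succ0$. This does not affect $\mathcal Y(\mathrm j)v$.

Now replace $R_t$ by $R_t-\mu L_t$ and $G$ by $G-\mu C$. For small $\mu>0$ all strict inequalities persist, and $\mathcal Y(s)v=0$ at $s=\mu+\mathrm j$. Let $\bar V$ solve

$$((\Lambda+|G|)\bar V)_{\mathcal N}=0,\qquad \bar V_{\mathcal S}=V^*.$$

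It is positive by (F). Choose the loads

$$Y_i=\max(G_i,0),\qquad I_i^*=0,\qquad P_i=\max(-G_i,0)\bar V_i^2 .$$

Then $I_l(\bar V)=|G|\bar V$ and $G(\bar V^{-2})=G$. Hence $\bar V$ is a regular solution of (3).

*Instability.* With $b$ as in (8), put $\zeta=b^\top L_t(I_t-\bar I_t)+v^\top C(V-\bar V)$. For every input, (2) gives

$$\dot\zeta=s\zeta+O(\|V-\bar V\|^2).$$

If $\|V-\bar V\|\le\gamma\sqrt\delta$ for all time, then $I_t$ and $\zeta$ are bounded. Integrating the derivative of $e^{-st}\zeta$ over $[0,\infty)$ gives $|\zeta(0)|\le c\gamma^2\delta/\mu$. For $i\in F$, however, $|\zeta(0)|=C_i|v_i|\delta$. This is a contradiction for small $\gamma$.

Finally, exponential stability would give $\|V-\bar V\|\le c\delta$ when the controller starts at its equilibrium state. ∎

### 4.3 A lifting input

A large step in the reference can make a remote voltage swing through zero. We use instead a reference whose exponential growth rate starts high and falls slowly to zero:

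$$s(t)=s_0\min\{1,\,2-2t/T\},\qquad w(t)=\exp\Big(-\int_t^Ts(\tau)\,d\tau\Big),\qquad 0\le t\le T.\tag{9}$$

**Theorem 2** *(Lifting without collapse).* Let Assumption 1 hold, let $\mathcal S$ be any nonempty set, and fix the gains in (5). For every $\delta>0$ there are $s_0,T>0$ with the following property. Let $\mathcal D\subset\mathcal X$ be compact, and let $\underline V>0$ be smaller than all voltages in $\mathcal D$. Then there is $M_0$ such that, for all $M\ge M_0$, $\theta\in\Theta$ and $x(0)\in\mathcal D$, the solution of (6) with $r=V^*+Mw(t)\mathbf 1$ exists on $[0,T]$ and satisfies

$$V(t)>\underline V\,\mathbf 1\quad\text{on }[0,T],\qquad \|x(T)-\bar x(M)\|\le\delta M.$$

*Proof.* All constants are uniform on the compact set $\Theta$. By Proposition 2, $\|e^{A_0t}\|\le ce^{-\lambda t}$ for some $\lambda>0$.

*Step 1: real frequencies.* Let $\xi(s)=(s\mathcal I-A_0)^{-1}B\mathbf 1$, and let $\nu(s)$ be its voltage part. For $s>0$,

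$$\Big(sC+[Y]+E(K_2+K/s)E^\top+\mathcal B(R_t+sL_t)^{-1}\mathcal B^\top\Big)\nu(s)=EK\mathbf 1/s.\tag{10}$$

The matrix is positive definite and irreducible, with nonpositive off-diagonal entries. Hence $\nu(s)>0$. At $s=0$ we have $\nu_{\mathcal S}=\mathbf 1$ and $((\Lambda+[Y])\nu)_{\mathcal N}=0$, so $\nu(0)>0$ by (F).

*Step 2: short times.* Write the matrix in (10) as $D-\Omega$, with diagonal part $D=sC+O(1)$. The nonzero entries of $\Omega$ are the line admittances. For large $s$,

$$\nu(s)=\sum_{l\ge0}(D^{-1}\Omega)^lD^{-1}EK\mathbf 1/s .$$

If $d_i$ is the distance from $i$ to $\mathcal S$, this gives $\nu_i(s)=(a_i+o(1))s^{-2d_i-2}$, where $a_i>0$ is continuous in $\theta$. The voltage part $h(t)$ of $e^{A_0t}B\mathbf 1$ therefore satisfies

$$h_i(t)=\frac{a_i\,t^{2d_i+1}}{(2d_i+1)!}+O(t^{2d_i+2}).$$

So there is $\tau_0>0$ with $h>0$ on $(0,\tau_0]$ for all $\theta$. For $t\ge\tau_0$,

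$$\int_0^te^{-s_0\tau}h_i\,d\tau\ge e^{-s_0\tau_0/2}\int_0^{\tau_0/2}h_i\,d\tau-e^{-s_0\tau_0}\int_0^\infty|h_i|\,d\tau .$$

Fix $s_0$ so large that the right side is positive for all $i$ and $\theta$. The left side is then positive for every $t>0$.

*Step 3: the linear response.* Let $\dot x^\circ=A_0x^\circ+B\mathbf 1w$ with $x^\circ(0)=0$. On $(0,T/2]$, the voltage part of $x^\circ/w$ is the integral of Step 2, so it is positive. The error $e=x^\circ/w-\xi(s(t))$ obeys

$$\dot e=(A_0-s(t)\mathcal I)e-\xi'(s(t))\,\dot s(t).$$

Since $s(t)$ is a nonnegative scalar, the transition matrix from $\tau$ to $t$ has norm at most $ce^{-\lambda(t-\tau)}$. Also $|\dot s|\le2s_0/T$. Hence

$$\|e\|\le c\,(e^{-\lambda T/2}+1/T)\quad\text{on }[T/2,T],$$

with $c$ independent of $T$. Fix $T$ so that this bound is below $\delta/2$ and below every $\nu_i(s)$ with $0\le s\le s_0$ and $\theta\in\Theta$. Then the voltages of $x^\circ$ are positive on $(0,T]$, and $\|x^\circ(T)-\xi(0)\|\le\delta/2$.

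*Step 4: the nonlinear response.* The difference $\Delta=x-Mx^\circ$ satisfies

$$\dot\Delta=A_0\Delta+BV^*+\varphi(V),\qquad \Delta(0)=x(0).$$

While $V\ge\underline V\mathbf 1$, the term $\varphi(V)$ is bounded. Hence $\|\Delta\|+\|\dot\Delta\|\le c_1$, where $c_1$ does not depend on $M$. There is thus $t_0\in(0,T)$, independent of $M$, such that the voltages of $\Delta$ exceed $\underline V$ up to time $t_0$. Adding $Mx^\circ$ can only raise them.

On $[t_0,T]$, the voltages of $x^\circ$ are at least some $m>0$, so $V_i\ge Mm-c_1>\underline V$ for large $M$. No voltage can therefore reach $\underline V$, and the solution exists on $[0,T]$.

By (7), $\bar x(M)=M\xi(0)+O(1)$. Hence $\|x(T)-\bar x(M)\|\le\delta M/2+O(1)$, which is at most $\delta M$ for large $M$. ∎

## 5 Robust control

The complete start-up signal is

$$\sigma(t)=\begin{cases}Mw(t),&0\le t\le T,\\ Me^{-\varepsilon(t-T)},&t\ge T.\end{cases}\tag{11}$$

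Before time $T$ we apply $r=V^*+\sigma\mathbf 1$. At time $T$ we close one of the following two outer loops.

### 5.1 Control along forcing chains

Let $\mathcal S$ be a zero forcing set, and fix (1). For each force $p\to q$, let $J_q$ be the line current from $p$ to $q$. The outer loop is

$$
\begin{aligned}
\dot\rho_q&=\kappa_q(\rho_p-V_p),\qquad \alpha_p=k_q^2(\alpha_q-V_q)-k_qJ_q &&\text{for each force }p\to q,\\
\alpha_i&=\rho_i&&\text{for each terminal }i,\\
\rho_i&=V_i^*+\sigma,\qquad r_i=\alpha_i&&\text{for each }i\in\mathcal S.
\end{aligned}\tag{12}
$$

Slow integrators pass the reference down the chain, and fast proportional loops pass a voltage request back to the DGU.

We initialize $\rho_q(T)=V_q(T)$ at the non-terminal load buses. At a terminal load bus, we choose $\rho_q(T)$ so that $\alpha_i(T)=V_i(T)$ at the DGU $i$ of its chain. This rule has the form $\rho_{\mathcal N}(T)=\Phi x(T)$, with a matrix $\Phi$ independent of $\theta$. Substitution shows that $(\bar x(\sigma),\Phi\bar x(\sigma))$ is an equilibrium of (6), (12) for each constant $\sigma$.

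We need a uniform version of a standard fact [13].

**Lemma 2** *(Two time scales).* Consider

$$\dot\chi_1=A_{11}\chi_1+A_{12}\chi_2,\qquad \epsilon\dot\chi_2=A_{21}\chi_1+A_{22}\chi_2 .$$

Let the blocks be continuous in $\epsilon\ge0$ and in a parameter from a compact set. Suppose that, at $\epsilon=0$, both $A_{22}$ and the reduced matrix $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz for all parameters. Then, for all small $\epsilon>0$, the system is Hurwitz for all parameters.

*Proof.* Otherwise, take $\epsilon_l\to0$, convergent parameters, and eigenvalues $s_l$ with $\operatorname{Re}s_l\ge0$ and convergent unit eigenvectors. If a subsequence of $s_l$ converges, its limit is an eigenvalue of the reduced matrix. If $|s_l|\to\infty$, the first equation shows that the $\chi_1$-components tend to zero. The second then shows that $\epsilon_ls_l$ is bounded and accumulates at an eigenvalue of $A_{22}$. Both cases contradict the hypothesis. ∎

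**Proposition 3** *(One set of gains for all parameters).* Let Assumption 1 hold and let $\mathcal S$ be a zero forcing set. There are positive gains $k_q,\kappa_q,K_1,K_2$ such that the Jacobian $\mathcal A(\theta,g)$ of (6), (12) is Hurwitz for all $(\theta,g)\in\Xi$.

*Proof.* We work with the linearized equations and undo the forces one at a time. Put

$$\mathcal N_j=\{q_{j+1},\dots,q_N\},\qquad \mathcal F_j=\mathcal V\setminus(\mathcal N_j\cup\{p_1,\dots,p_j\}).$$

The set $\mathcal F_j$ contains one node of each chain, and the later nodes of that chain lie in $\mathcal N_j$. By the forcing rule, all neighbors of $\mathcal N_j$ lie in $\mathcal N_j\cup\mathcal F_j$.

Define a system $\Sigma_j$ as follows. Its states are $V_i$ and $\rho_i$ for $i\in\mathcal N_j$, and the currents of the lines with an end in $\mathcal N_j$. For $f\in\mathcal F_j$, we regard $\rho_f$ as an input and impose $V_f=\alpha_f$. In every steady state,

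$$V_f=\rho_f\qquad(f\in\mathcal F_j).\tag{13}$$

This holds by definition if $f$ is a terminal, and by the integrator of the next node otherwise.

The system $\Sigma_N$ has no states. Assume that the gains in $\Sigma_j$ make it Hurwitz on $\Xi$. Write $p=p_j$ and $q=q_j$, and let $R,L$ be the parameters of the line $\{p,q\}$. The additional states of $\Sigma_{j-1}$ are $V_q$, $J_q$, $\rho_q$ and the currents $\tilde I$ of the lines from $q$ to $\mathcal F_j\setminus\{q\}$.

*Fast loop.* First treat $\rho_q$ as an input. With $k=k_q$ and $\chi=J_q/k$, the relation $V_p=\alpha_p$ gives

$$k^{-1}C_q\dot V_q=\chi+O(k^{-1}),\qquad k^{-1}L\dot\chi=\alpha_q-V_q-\chi+O(k^{-1}).$$

The remainders are linear forms with coefficients of order $k^{-1}$. Since $q$ is the only neighbor of $p$ in $\mathcal N_{j-1}$, neither $V_p$ nor $J_q$ enters any other equation.

The fast block has trace $-1/L$ and determinant $1/(LC_q)$, so it is Hurwitz. Its steady state is $\chi=0$, $V_q=\alpha_q$. The reduced system is therefore $\Sigma_j$, followed in cascade by the stable line equations for $\tilde I$. By Lemma 2, the system is Hurwitz on $\Xi$ for all large $k$.

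*Sign of the static gain.* Apply $\rho_q=1$, with all other inputs zero. The scaled steady-state equations are continuous in $1/k$ and nonsingular at $1/k=0$. Hence (13) gives $V_q\to1$ as $k\to\infty$, uniformly on $\Xi$. Fix $k$ so large that the system is Hurwitz and $V_q>0$.

For $f\in\mathcal F_j\setminus\{q\}$, the reason for (13) still applies, so $V_f=0$. Multiply the steady-state current balance on $\mathcal N_{j-1}$ by $V_{\mathcal N_{j-1}}^\top$. Lemma 1 gives

$$V_qV_p/R=V_{\mathcal N_{j-1}}^\top(\Lambda+G(g))_{\mathcal N_{j-1}\mathcal N_{j-1}}V_{\mathcal N_{j-1}}>0 .$$

The static gain $\gamma$ from $\rho_q$ to $V_p$ is thus positive on $\Xi$.

*Slow loop.* Now close $\dot\rho_q=\kappa_q(\rho_p-V_p)$. In the time $\kappa_qt$, the state $\rho_q$ is slow, all other states are fast, and the reduced matrix is $-\gamma$. By Lemma 2, $\Sigma_{j-1}$ is Hurwitz on $\Xi$ for small $\kappa_q>0$.

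*The DGUs.* By induction, $\Sigma_0$ is Hurwitz, and $\mathcal F_0=\mathcal S$. It remains to add $V_{\mathcal S}$, $z$ and the lines inside $\mathcal S$. Take $K_1=k_0^2\mathcal I$, $K_2=k_0\mathcal I$ and $\chi=z/k_0$. For $i\in\mathcal S$,

$$k_0^{-1}C_i\dot V_i=\chi_i-V_i+O(k_0^{-1}),\qquad k_0^{-1}\dot\chi_i=\alpha_i-V_i+O(k_0^{-2}),$$

and $\alpha_i$ does not depend on $V_{\mathcal S}$ or $z$. The fast blocks have trace $-1/C_i$ and determinant $1/C_i$. The reduced system is $\Sigma_0$, followed by the stable lines inside $\mathcal S$. Lemma 2 concludes the proof for large $k_0$. ∎

### 5.2 Control of general placements

Suppose now only that there is no obtuse fort, and let $C,R_t,L_t$ be known. Integration of (2) gives

$$\int_0^t(EI_s+\mathcal BI_t)_i\,d\tau-C_i\big(V_i(t)-V_i(0)\big)=(Y_i,I_i^*,P_i)\,\phi_i(t),\tag{14}$$

where $\phi_i(t)=\int_0^t(V_i,1,V_i^{-1})^\top d\tau$. If $V_i$ is not constant on $[0,T]$, the components of $\phi_i$ are linearly independent, because a nonzero quadratic has at most two roots. Least squares applied to (14) on $[0,T]$ then returns the load parameters exactly.

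By Theorem 1(i), for $A=A(\theta,g)$ the Riccati equation

$$A^\top Q+QA-QBB^\top Q+\mathcal I=0$$

has a unique solution $Q(\theta,g)$ such that $\mathcal A(\theta,g)=A-BB^\top Q$ is Hurwitz. This solution is smooth by the implicit function theorem, since the derivative of the equation is the Lyapunov operator of $\mathcal A$. Using the identified loads, we apply for $t\ge T$

$$r=V^*+\sigma\mathbf 1-B^\top Q\big(\theta,\bar V(\sigma)^{-2}\big)\big(x-\bar x(\sigma)\big).\tag{15}$$

### 5.3 Main result

**Theorem 3** *(Closed-loop stability).* Let Assumption 1 hold. Consider (2), (5), (11) in either of the following cases:

(A) $\mathcal S$ is a zero forcing set, and the outer loop is (12);

(B) there is no obtuse fort, $C,R_t,L_t$ are known, and the outer loop is (14), (15).

Then there are gains and constants $s_0,T,\varepsilon,c>0$, common to all $\theta\in\Theta$, such that the following statements hold.

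(i) With the outer loop closed and $\sigma=0$, the equilibrium corresponding to the operating point is locally exponentially stable. In case (B), this refers to the loop after identification.

(ii) For every compact $\mathcal D\subset\mathcal X$ there is $M_0$, independent of $\theta$, with the following property. For $M\ge M_0$, every solution starting in $\mathcal D$ exists for all $t\ge0$, stays in $\mathcal X$, and satisfies

$$\|x(t)-\bar x(0)\|\le cMe^{-\varepsilon(t-T)}\qquad(t\ge T).$$

In particular, choosing $M$ for $\mathcal D=\{x(0)\}$ achieves Objective 1.

*Proof.* Let $\eta=(x,\rho_{\mathcal N})$ and $\bar\eta=(\bar x,\Phi\bar x)$ in case (A), with the gains of Proposition 3. Let $\eta=x$ and $\bar\eta=\bar x$ in case (B), with any gains in (5). In case (B) we use the true loads in (15), and verify at the end that the identification succeeds. In both cases $\mathcal A$ is smooth and Hurwitz on $\Xi$, and $\bar\eta'(\sigma)$ is uniformly bounded.

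Part (i). The Jacobian at $\bar\eta(0)$ is the Hurwitz matrix $\mathcal A(\theta,\bar V(0)^{-2})$.

Part (ii). Put $g(\sigma)=\bar V(\sigma)^{-2}$. For $t\ge T$, the error $e=\eta-\bar\eta(\sigma)$ obeys

$$\dot e=\mathcal A(\theta,g(\sigma))e+\psi+\varepsilon\sigma\bar\eta'(\sigma).$$

The remainder $\psi$ has only voltage components, namely

$$\psi_i=\frac{(\pi_i-P_i)(V_i-\bar V_i(\sigma))^2}{C_i\bar V_i(\sigma)^2V_i}.$$

Let $X(\theta,g)$ solve $\mathcal A^\top X+X\mathcal A=-\mathcal I$. On $\Xi$, the matrices $X$ and $X^{-1}$ and the derivatives of $X$ are bounded. By (4), $\|g'(\sigma)\|\le c(1+\sigma)^{-3}$. Hence $\|\dot X\|\le c\varepsilon$ along the solution, for every $M$.

Set $W=\|e\|_X$, and suppose that $W\le\varrho\sigma$ for a small $\varrho>0$. By (4),

$$V_i\ge c_0(1+\sigma)/2,\qquad \|\psi\|\le c\varrho\|e\|.\tag{16}$$

Consequently,

$$\tfrac{d}{dt}W^2\le-(1-c\varepsilon-c\varrho)\|e\|^2+c\varepsilon\sigma\|e\|.$$

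Fix $\varrho$ small. There are $\lambda,c_2>0$, independent of $\theta$, $M$ and all small $\varepsilon$, such that $\dot W\le-2\lambda W+c_2\varepsilon\sigma$ whenever $0<W\le\varrho\sigma$. The ratio $U=W/\sigma$ then satisfies

$$\dot U\le-(2\lambda-\varepsilon)U+c_2\varepsilon .$$

Fix a small $\varepsilon\le\lambda$ with $c_2\varepsilon<\lambda\varrho$. Then $\dot U<0$ at $U=\varrho$. So if $U(T)<\varrho$, the same holds at all later times. By (16), the solution then stays in a compact set on which $V>0$, and exists for all time. Moreover,

$$\|\eta-\bar\eta(0)\|\le\|e\|+\|\bar\eta(\sigma)-\bar\eta(0)\|\le c\sigma,$$

which is the claimed estimate.

It remains to ensure that $U(T)<\varrho$. By the initialization, $W(T)\le c_3\|x(T)-\bar x(M)\|$, with $c_3$ independent of $s_0$, $T$ and $M$. Apply Theorem 2 with $\delta<\varrho/c_3$. It provides $s_0$ and $T$, and then $M_0$, such that the solution stays in $\mathcal X$ on $[0,T]$ and $U(T)<\varrho$.

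Finally, the state at time $T$ does not depend on the outer loop, and (16) gives $V_i(T)\ge c_0(1+M)/2$. After enlarging $M_0$, we have $V_i(T)>V_i(0)$ for all $i$. The identification in case (B) is therefore exact. ∎

**Corollary 1** *(Exact placement condition).* Fix $\mathcal G$, $\mathcal S$, $V^*$ and the filters. The following statements are equivalent.

(a) There is no obtuse fort.

(b) For every feasible $\theta$, some feedback, which may depend on $\theta$, makes the operating point locally exponentially stable.

(c) Objective 1 can be achieved for every $\Theta$ in Assumption 1 with known $C,R_t,L_t$.

If $\mathcal G$ has no $K_4$ minor, these statements hold if and only if $\mathcal S$ is a zero forcing set. In that case (12) achieves Objective 1 for every $\Theta$ in Assumption 1.

*Proof.* Theorem 3 gives (a)⇒(c). Taking $\Theta=\{\theta\}$ gives (c)⇒(b), and Theorem 1(ii) gives (b)⇒(a). The last claims follow from Proposition 1 and case (A). ∎

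**Remark 2** *(Control law).* In case (A), the chains share only the start time and the number $M$. A DGU that forces no node runs the law of [1] with reference $V_i^*+\sigma$. If $\mathcal S=\mathcal V$, this applies to all nodes, and Proposition 2 allows $M=0$ and arbitrary gains, with no bound on $\theta$ other than $\pi$. With load buses, the gains depend on $\Theta$, and we claim no passivity property.

**Remark 3** *(Limitations).* The proof selects the gains and $M_0$ by compactness, and they can be large. As in [1], the input is unconstrained, and the filter parameters and $\dot V_{\mathcal S}$ are available. In case (A), the same linear loop is locally stabilizing for every load in $\Theta$. In case (B), a change of the loads may require a new identification. Theorem 1(ii) concerns suitably chosen parameters, so a particular network with an obtuse fort may still be stabilizable.

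## 6 Illustrative examples

### 6.1 One remote load

Let DGU 1, without a local load, feed load bus 2. In normalized units, take $R_t=1$, $L_t=4$, $C_2=1$, $V^*=3$ and a pure P-load with $P\in[0,2]$. Then

$$\bar V_2=\tfrac12\big(3+\sqrt{9-4P}\big),\qquad G=-P/\bar V_2^2\in[-\tfrac12,0].$$

If $V_1$ is held at $V^*$, the characteristic polynomial is $4s^2+(1+4G)s+1+G$. It is unstable for $P>1.44$, so perfect regulation of the DGU voltage does not suffice. With $k_2=4$ and $\kappa_2=1/32$, the polynomial of $\Sigma_0$ is

$$4s^3+(7+4G)s^2+(17.5+7G)s+(1+G)/2 .$$

By the Routh criterion, it is Hurwitz for all $P\in[0,2]$.

*A start-up phase cannot be avoided in general.* For $P=2$, equation (3) also has the non-regular solution $V_2=1$, with line current $2$. The same state is the operating point of the pure I-load $I^*=2$. If a load-independent time-invariant controller has a closed-loop equilibrium there for the I-load, it has the same equilibrium for the P-load. It cannot make the desired closed-loop equilibrium globally attractive for both.

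*Large transient voltages cannot be avoided either.* Take $P>0$, $V_2(0)=\epsilon$ and $J_2(0)=0$, and suppose that

$$V_1\le \frac{L_tP^2}{2C_2\epsilon^3}.$$

Then $J_2\le P/(2\epsilon)$ up to time $C_2\epsilon^2/P$. Hence $C_2V_2\dot V_2=J_2V_2-P\le-P/2$, and $V_2$ reaches zero by that time. No controller can therefore achieve Objective 1(a) with a DGU voltage that is bounded uniformly over these initial states.

### 6.2 DC networks

By Corollary 1, a placement on a ring works for all feasible parameters exactly when it contains two adjacent nodes. On the four-node ring topology of [1], two adjacent converters suffice, while two opposite ones do not. On a tree, the least number of converters is the least number of disjoint paths that cover the nodes, since this is the zero forcing number [9]. On a rectangular grid, the nodes of one side form a zero forcing set.

Two more examples separate our condition from the earlier ones.

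- A ring of six nodes with alternating DGUs has the obtuse fort given by the cube roots of unity. It has no real one, since three real numbers cannot have pairwise opposite signs. The coloring condition of [12] is thus not sufficient here.
- Take four load buses and, for each pair, one DGU adjacent to exactly that pair. No force is possible. An obtuse fort would need four nonzero numbers with all pairwise angles above $\pi/2$, which do not exist. Case (B) therefore applies. Zero forcing is not necessary in general, and the hypothesis on $K_4$ minors cannot be dropped.

## 7 Conclusions and future works

Stabilizing a DC network with unknown ZIP-loads does not require a converter at every node. The placements that allow exponential stabilization for all feasible parameters are exactly those without an obtuse fort. With unconstrained inputs and a known compact set of feasible loads, the same condition gives convergence from every state with positive voltages, through a start-up phase. For zero forcing placements this is achieved by adding fixed linear loops along disjoint paths to the controller of [1]. The other placements are handled centrally, with known lines and capacitances.

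It remains open whether those other placements admit a design without identification. Further questions are the size of the recoverable region under input limits, and explicit bounds on the gains for long chains.
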